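# Comparing Geographic Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A distribution is *geographic* if it is the distribution of labels in an $n$-vertex graph of bounded degree in which every label occupies a connected region. Onak and Sun estimated the total variation distance between two such distributions with $\tilde O(n^{3/4})$ queries, by simulating probability-revealing samples. They asked whether the exponent can be lowered.

We determine the query complexity up to a constant factor, in both $n$ and the error $\epsilon\ge n^{-1/2}$. It is $\Theta(\sqrt{n\log(2+\epsilon^2n)}/\epsilon)$ in general. On the chessboard, and on every other known connected planar graph of bounded degree, it is $\Theta(\sqrt n/\epsilon)$, the same as if all samples revealed their probabilities for free. The lower bounds hold already for testing equality, and the upper bounds hold for every additive Lipschitz parameter.

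We also show that allowing a constant number $c\ge2$ of regions per label raises the complexity to $\Theta(n^{1-1/(2c)}\epsilon^{-1/c})$. Finally, for fixed $\epsilon$, testing identity to a known distribution takes $\Theta(n^{1/3})$ queries, and estimating the distance to it takes $\Theta(\sqrt{n/\log n})$.

## 1 INTRODUCTION

Estimating the distance between two distributions on $n$ elements takes $\Theta(n/\log n)$ independent samples [18, 19]. Onak and Sun [14] showed that $\Theta(\sqrt n)$ samples are needed and suffice when each sample arrives with its own probability. They called these *probability-revealing samples*, or PR-samples.

A data set rarely supplies probabilities for free. They have to be computed by locating other copies of the sampled element. The main example in [14] is data in which the copies of each element are connected, so that a graph search finds them. Paying for these searches raised the cost from $\sqrt n$ to about $n^{3/4}$. The open question of [14] is whether $O(n^{3/4-\delta})$ queries suffice for some $\delta>0$. We answer it by finding the exact order of the complexity.

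**Geographic Distributions.** A *labeled graph* has $n$ vertices, maximum degree $d=O(1)$, and a label from $[n]$ on each vertex. A *query* to a vertex returns its label and its neighbors. The graph represents the distribution of the label of a uniformly random vertex.

A *region* is a connected component of the subgraph induced by one label. The distribution is *$c$-geographic* if each label has at most $c$ regions, and *geographic* if $c=1$. Two distributions $\mathcal D_1,\mathcal D_2$ are given by labeled graphs $G_1,G_2$, which may be two labelings of one graph. A graph is *known* if its edges, but not its labels, are given in advance.

**Problems.** Algorithms must succeed with probability $2/3$, and we count only queries.

- **Equality Testing:** Distinguish $\mathcal D_1=\mathcal D_2$ from $d_{\rm TV}(\mathcal D_1,\mathcal D_2)>\epsilon$.
- **Distance between Unknown Distributions:** Estimate $d_{\rm TV}(\mathcal D_1,\mathcal D_2)$ within $\epsilon$.
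- **Identity Testing** and **Distance to a Known Distribution:** The same two tasks, when one of the distributions is an explicitly given $\mathcal D_\star$.
- **Lipschitz Sums:** Estimate $\sum_z\varphi_z(\mathcal D_1[z],\mathcal D_2[z])$ within $\epsilon$. The given functions $\varphi_z:[0,\infty)^2\to\mathbb R$ vanish at the origin and are 1-Lipschitz in the $\ell_1$ norm.

Total variation distance is the Lipschitz sum with $\varphi_z(u,v)=|u-v|/2$. All lower bounds below assume that $\epsilon$ is below a small constant and $n$ is above a large one.

**Theorem 1.1** (Complexity on Bounded-Degree Graphs). *For geographic distributions, Equality Testing, Distance between Unknown Distributions, and Lipschitz Sums all have query complexity*
$$\Theta\left(\min\left\{n,\ \frac{\sqrt{n\log(2+\epsilon^2n)}}{\epsilon}\right\}\right).$$

Call a graph *separable* if each of its induced subgraphs, with $m$ vertices say, has $O(\sqrt m)$ vertices whose removal leaves components of size at most $2m/3$. Planar graphs [12] and graphs excluding a fixed minor [1] are separable.

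**Theorem 1.2** (Complexity on Separable Graphs). *If $G_1$ is known and separable, then $O(\min\{n,\sqrt n/\epsilon\})$ queries suffice for these three problems. Equality Testing requires this many queries for two labelings of any known connected graph.*

**Theorem 1.3** (Complexity with Several Regions). *Fix $c\ge2$. For $c$-geographic distributions, Distance between Unknown Distributions and Lipschitz Sums have query complexity $\Theta(\min\{n,\ n^{1-1/(2c)}\epsilon^{-1/c}\})$. The lower bound holds on any known connected graph.*

**Theorem 1.4** (Complexity with One Unknown Distribution). *Fix a sufficiently small $\epsilon>0$. For geographic distributions, Identity Testing has query complexity $\Theta(n^{1/3})$, and Distance to a Known Distribution has query complexity $\Theta(\sqrt{n/\log n})$.*

In the lower bounds of Theorems 1.1 and 1.4 the edges are learned through queries, as is usual in the bounded-degree model. We do not know whether some known graph forces the logarithm in Theorem 1.1.

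**Table 1: The five problems of [14], for fixed $\epsilon$**

| | Samples | PR-samples [14] | Geographic [14] | Geographic [here] |
|---|---|---|---|---|
| Identity Testing | $\Theta(\sqrt n)$ | $\Theta(1)$ | – | $\Theta(n^{1/3})$ |
| Distance to Known | $\Theta(n/\log n)$ | $\Theta(1)$ | – | $\Theta(\sqrt{n/\log n})$ |
| Equality Testing | $\Theta(n^{2/3})$ | $\Theta(\sqrt n)$ | $O(n^{2/3})$ | $\Theta(\sqrt{n\log n})$ |
| Distance between Unknown | $\Theta(n/\log n)$ | $\Theta(\sqrt n)$ | $O(n^{3/4}\sqrt{\log n})$ | $\Theta(\sqrt{n\log n})$ |
| Distinct Elements | $\Theta(n/\log n)$ | $\Theta(1)$ | $\Theta(1)$, by [6] | – |

**Comparison to other models and related works.** To our knowledge, the bounds of [14] in Table 1 were the best available for geographic distributions. Other work allows the probability of any element to be queried [5], or supplies samples with rough predictions of their probabilities [7]. Connected cells also appear in [8], but there they obscure the distribution being tested. In statistics, exploring the cluster around a sampled unit is known as adaptive cluster sampling [17].

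**Techniques.** The algorithm of [14] finds the probability of every sample. Ours measure only a small random set of labels. For large regions, we correct the empirical estimate by its error on the measured labels. This is a difference estimator in the sense of survey sampling [16], with Horvitz–Thompson weights [9].

For small regions, we look for collisions between uniformly random *regions* of $G_1$ and uniformly random *vertices* of $G_2$. The randomly truncated search of Chazelle, Rubinfeld, and Trevisan [6] samples regions at a logarithmic overhead. Separators remove that overhead.

The main lower bound hides informative labels among larger uninformative ones, as in [3, 21]. We spread the informative labels over logarithmically many sizes. An algorithm that sees a collision must guess how far to search, and a search is efficient only for one of the sizes. The resulting loss resembles that of universal restart strategies [13]. The lower bound of Theorem 1.3 uses moment matching in the spirit of [15].

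## 2 APPLICATIONS

### 2.1 Arrays and PR-Samples

An array in which equal labels are consecutive is a geographic labeling of a path. Binary search gives an $O(\sqrt n\log n/\epsilon)$-query distance estimator for such arrays [14]. Theorem 1.2 gives the optimal $\Theta(\sqrt n/\epsilon)$. Theorem 1.3 gives the optimal bound when each label may occupy $c$ intervals.

The lower bound of Theorem 1.2 also applies to PR-samples (Section 5.2). It extends the $\Omega(\sqrt n/\epsilon)$ bound of [14] from $n=\omega(\epsilon^{-10})$ to all $n\ge\epsilon^{-2}$.

### 2.2 Learning up to Relabeling

The next corollary shows that, for fixed $\epsilon$, the distance to *any* label-invariant property of pairs can be estimated with $\tilde O(\sqrt n)$ queries.

**Corollary 2.1.** *With $O(\epsilon^{-3}\sqrt n\log^{3/2}n)$ queries to geographic $\mathcal D_1,\mathcal D_2$, one can find $\mathcal D'_1,\mathcal D'_2$ such that, with probability $2/3$, some permutation $\sigma$ of $[n]$ satisfies $d_{\rm TV}(\mathcal D_i,\mathcal D_i'\circ\sigma)\le\epsilon$ for both $i=1,2$.*

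*Proof.* Let $w_z\in\mathbb N^2$ count the occurrences of $z$ in the two graphs. Let $\mathcal F$ be the class of 1-Lipschitz functions on $[0,\infty)^2$ that vanish at the origin. On each shell $2^j\le\|w\|_1<2^{j+1}$, the class splits into $\exp(O(\epsilon^{-2}))$ parts of uniform diameter at most $\epsilon2^j$ [11]. So there is a set $\mathcal N\subseteq\mathcal F$ of size $\exp(O(\epsilon^{-2}\log n))$ that approximates each $f\in\mathcal F$ within $\epsilon\|w\|_1$ at all integer points with $\|w\|_1\le2n$.

The queries of our algorithm for Lipschitz Sums do not depend on the functions. Medians of $O(\log|\mathcal N|)$ runs therefore estimate $\sum_zf(w_z)$ within $\epsilon n$ for all $f\in\mathcal N$ at once. Output any counts $(w'_z)$ with total $(n,n)$ that agree with these estimates within $\epsilon n$.

Then $|\sum_zf(w_z)-\sum_zf(w'_z)|\le6\epsilon n$ for all $f\in\mathcal F$. By Kantorovich duality and Birkhoff's theorem, $\sum_z\|w_z-w'_{\sigma(z)}\|_1\le6\epsilon n$ for some $\sigma$. Rescaling $\epsilon$ finishes the proof. □

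## 3 PRELIMINARIES

Constants may depend on $d$, $c$, and the separator constant. We write $y=\epsilon\sqrt n$, and $\gamma>0$ denotes a sufficiently small constant.

To *explore up to $x$ vertices* from $v$ is to run a breadth-first search within the region of $v$. With $O(x)$ queries, it lists the region if its size is at most $x$, and otherwise reports that it is larger.

To *sample at rate $1/K$* is to query each vertex independently with probability $1/K$. A region of size $a$ is then *hit* with probability $\pi(a)=1-(1-1/K)^a$. Since $(1-1/K)^a\le1/(1+a/K)$,
$$1/\pi(a)\le1+K/a.\tag{1}$$

**Theorem 3.1** (Barbour and Hall [2]). *$d_{\rm TV}(\mathrm{Bin}(N,p),\mathrm{Poi}(Np))\le p$.*

We use it as follows. Suppose that each of $N$ independent, identically distributed items produces a record with probability $p$. Then, at a cost of $p$ in total variation, the numbers of records of the various types may be replaced by independent Poisson variables with the same means.

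We also use Pinsker's inequality, the chain rule for KL divergence, and the bounds
$$\mathrm{KL}(\mathrm{Poi}(\lambda')\|\mathrm{Poi}(\lambda))\le\frac{(\lambda'-\lambda)^2}{\lambda},\qquad \mathrm{KL}(\mathrm{Ber}(\theta')\|\mathrm{Ber}(\theta))\le\frac{(\theta'-\theta)^2}{\theta(1-\theta)}.\tag{2}$$

**Theorem 3.2** (Valiant and Valiant [18, 19, 20]; see also [10]). *For distributions on $[m]$ and fixed accuracy, $O(\sqrt m)$ samples suffice to test identity, and $O(m/\log m)$ samples suffice to estimate the distance to a known distribution. For some constant $\epsilon_1>0$, estimating the distance to the uniform distribution within $\epsilon_1$ requires $\Omega(m/\log m)$ samples.*

## 4 EQUALITY TESTING AND DISTANCE BETWEEN UNKNOWN DISTRIBUTIONS

Theorem 1.1 follows from Lemma 4.3 and Lemma 4.4.

### 4.1 Upper Bound

We first split a Lipschitz sum into two parts. This step and Lemma 4.1 apply to every $c\ge1$.

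Fix an integer $K\ge2$ and let $f_z(a,b)=n\varphi_z(a/n,b/n)$, which is 1-Lipschitz. A label $z$ has at most $2c$ regions in the two graphs together. Denote their sizes by $a_i$ and their total size by $t_z$, so that $\sum_zt_z=2n$. For a set $T$ of these regions, let $w_T\in\mathbb N^2$ count the vertices of $T$ in $G_1$ and in $G_2$. For nonempty $T$, define
$$g_T=\sum_{U\subseteq T}(-1)^{|T\setminus U|}f_z(w_U).$$
Pairing the sets $U$ that differ only in the smallest region of $T$ gives
$$|g_T|\le2^{|T|-1}\min_{i\in T}a_i.\tag{3}$$

By Möbius inversion, $\sum_Tg_T$ equals $f_z^*=n\varphi_z(\mathcal D_1[z],\mathcal D_2[z])$. Call $T$ *light* if it has at least two regions and all of them have size at most $K$. Call the other nonempty sets *heavy*. Summing over labels, $n$ times the Lipschitz sum equals $F_{\rm heavy}+F_{\rm light}$, where each part collects the corresponding terms $g_T$.

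> **Algorithm 1: Estimate $F_{\rm heavy}$**
>
> 1. Sample both graphs at rate $1/K$.
> 2. For each label $z$ in the sample, let $P_z=f_z(KA_z,KB_z)$, where $A_z,B_z$ are its counts in the two graphs.
> 3. Independently for each such $z$, with probability $1/K$, explore all its hit regions completely and set $Y_z=P_z+K(W_z-P_z)$. Here $W_z$ is the sum of $g_T/\prod_{i\in T}\pi(a_i)$ over the heavy sets $T$ of hit regions of $z$. With the remaining probability, set $Y_z=P_z$.
> 4. Return $\sum_zY_z$.

**Lemma 4.1.** *Algorithm 1 makes $O(n/K)$ queries in expectation. Its output has mean $F_{\rm heavy}$ and variance $O(K^{2c}n)$.*

*Proof.* Label $z$ costs $O(t_z/K)$ queries in expectation. For labels outside the sample, put $P_z=W_z=Y_z=0$. The $Y_z$ are independent, so we fix $z$ and drop the subscript.

Let $I_i$ be $1/\pi(a_i)$ if region $i$ is hit, and 0 otherwise. These variables are independent with mean 1, and $W=\sum_{T\text{ heavy}}g_T\prod_{i\in T}I_i$. Given the sample, $Y$ has mean $W$. This proves the claim about the mean and gives
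$$\operatorname{Var}Y=\operatorname{Var}W+(K-1)\,\mathbb E(W-P)^2.$$

By (1), the term of $W$ indexed by $T$ has variance at most
$$g_T^2\sum_{\emptyset\ne U\subseteq T}\ \prod_{i\in U}\frac K{a_i}.$$
By (3), a set with $|U|=1$ contributes $O(Kt)$, and a set with $|U|\ge2$ contributes $O(K^{2c})$. In the second case $T$ is a heavy set with at least two regions, so $t>K$. Since $W$ has $O(1)$ terms, $\operatorname{Var}W=O(K^{2c-1}t)$.

The Lipschitz condition gives $\mathbb E(P-f^*)^2\le2\operatorname{Var}(KA)+2\operatorname{Var}(KB)\le2Kt$. The difference $f^*-\mathbb EW$ is the sum of the light terms. It is $O(\min\{t,K\})$ in absolute value, so its square is $O(Kt)$.

Together these three bounds give $\mathbb E(W-P)^2=O(K^{2c-1}t)$. Hence $\operatorname{Var}Y=O(K^{2c}t)$, and we sum over labels. □

Now let $c=1$. A label has a light set only if it has regions of sizes $a,b\le K$ in $G_1,G_2$, respectively. Write $g_z$ for its single light term, so that $|g_z|\le2\min\{a,b\}$.

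A *region sampler of rate $p$* chooses a random set of regions of $G_1$ and returns a vertex of each. Every region must be chosen with probability at most $p$. A region of size $a\le K$ must be chosen with probability $p(a)\ge p/2$, where $p(\cdot)$ is a known function.

> **Algorithm 2: Estimate $F_{\rm light}$ for $c=1$**
>
> 1. Run a region sampler on $G_1$. Independently, sample $G_2$ at rate $1/K$.
> 2. For each label that is chosen in $G_1$ and hit in $G_2$, explore both of its regions completely.
> 3. Return the sum of $g_z/(p(a)\pi(b))$ over those of these labels that have $a,b\le K$.

**Lemma 4.2.** *Apart from the sampler, Algorithm 2 makes $O(n/K+pn)$ queries in expectation. Its output has mean $F_{\rm light}$ and variance at most*
$$\frac{16Kn}{p}+\sum_{z\ne z'}g_zg_{z'}\operatorname{Cov}(\xi_z,\xi_{z'}).$$
*The sum is over labels with a light set, and $\xi_z$ is $1/p(a)$ if $z$ is chosen and 0 otherwise.*

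*Proof.* Step 2 spends $O(t_z)$ queries on $z$ with probability at most $p$. The output is $\sum_zg_z\xi_zJ_z$, where $J_z$ is $1/\pi(b)$ if $z$ is hit in $G_2$ and 0 otherwise. The $J_z$ have mean 1 and are independent of each other and of the sampler. This gives the mean and the off-diagonal terms. By (1), the diagonal term of $z$ is at most
$$\frac{g_z^2}{p(a)\pi(b)}\le4ab\cdot\frac2p\cdot\frac{2K}b=\frac{16Ka}p.\qquad\square$$

**Lemma 4.3.** *Lipschitz Sums of geographic distributions can be estimated with $O(\min\{n,\sqrt{n\log(2+y^2)}/\epsilon\})$ queries.*

*Proof.* Let $p=1/(K(1+\ln K))$. Each vertex of $G_1$ independently becomes a seed with probability $p$. Each seed draws its own positive integer $X$ with $\Pr[X\ge x]=1/x$ and explores up to $\min\{X,K\}$ vertices. A region is chosen if some seed lists it.

For $a\le K$ we have $p(a)=1-(1-p/a)^a\in[p/2,p]$, and distinct regions are chosen independently. The expected cost is $O(pn(1+\ln K))=O(n/K)$.

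The sum of the outputs of Algorithms 1 and 2 is therefore unbiased, costs $O(n/K)$ queries in expectation, and has variance $O(K^2n(1+\ln K))$. Take
$$K=\left\lfloor\gamma y/\sqrt{\log(2+y^2)}\right\rfloor.$$
By Chebyshev's inequality, the error exceeds $\epsilon n$ with probability at most $1/6$. Stopping at six times our bound on the expected cost adds at most $1/6$ to the failure probability. If this choice gives $K<2$, then $y=O(1)$ and we can afford to read both graphs. □

### 4.2 Lower Bound

**Lemma 4.4.** *For $\epsilon\le1/100$, Equality Testing of geographic distributions requires $\Omega(\min\{n,\sqrt{n\log(2+y^2)}/\epsilon\})$ queries, even on graphs of maximum degree 2.*

*Proof.* A tester for $\epsilon$ also works for larger values of $\epsilon$. So we may assume that $y$ exceeds a large constant, chosen after the large constant $C$ below. Let
$$K=\lceil Cy/\sqrt{\ln y}\rceil,\qquad\rho=1/(100K).$$
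Let $\mathcal S$ be the set of powers of two in $[4,\sqrt K]$, and let $L=|\mathcal S|=\Theta(\log y)$. Then
$$\eta:=\frac{\epsilon^2n}{LK^2}=O(C^{-2}).$$
We show that $q\le\rho n/10$ queries do not suffice, which proves the lemma.

**The instances.** In each graph, $\lfloor n/(2K)\rfloor$ *decoy* labels occupy cycles of length $K$. For each $s\in\mathcal S$, another $N_s=\lfloor n/(2Ls)\rfloor$ labels occupy cycles of length $s$. Any remaining vertices form a path with one *filler* label. Cycles are oriented, and a query lists the successor first.

In the *equal* instance, every label has the same length in both graphs. In the *far* instance, for each $s$ we replace $M_s=\lceil4\epsilon N_s\rceil\le5\epsilon N_s$ of the labels of length $s$ in $G_2$ by new labels. The distance is then $\sum_sM_ss/n>\epsilon$. Fewer than $n$ labels are used.

Finally, we permute the label names uniformly at random. We also permute the vertex names of each graph, uniformly and independently.

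**Records.** Mark each vertex independently with probability $\rho$. Every non-filler label with a mark produces a *record*. For each graph in which the label has a mark, the record gives its cycle together with the marks, up to rotation. It contains no names, and it says nothing more about a graph in which the label has no mark.

The tester can be simulated from the records and the marks on the fillers. Order the vertices of each graph randomly, with the marked ones first. This is a uniformly random order. When the tester queries a vertex name that has not yet appeared, give that name to the first unnamed vertex. Give random unused names to neighbors and labels when they first appear.

This procedure generates the random naming exactly. At most $3q$ vertices are named, so with probability at least $0.99$ the marked vertices do not run out. The simulator aborts if they do.

A decoy produces a record with probability at most $2\rho K=0.02$. For each $s$ there are at most three groups of identically distributed labels, and each such label produces a record with probability at most $2\rho s$. By Theorem 3.1, at a cost of $0.03$ in total variation per instance, we may assume that the numbers of records of all types are independent Poisson variables.

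Call a record *hidden* if it has exactly one mark in each graph, and *open* otherwise. A hidden record is determined by the common length of its two cycles. We give the simulator the filler marks, all open records, and the number of hidden records. We now bound the KL divergence of its view in the far instance from its view in the equal instance.

**Open records.** Decoys and fillers contribute nothing. Fix $s\in\mathcal S$ and let $r=1-(1-\rho)^s\le\rho s$.

Records of length $s$ marked only in $G_1$ have mean number $N_sr(1-r)$ in the equal instance and $N_sr(1-r)+M_sr^2$ in the far instance. The same holds for $G_2$. Open records marked in both graphs have at least three marks. Their mean number is at most $N_s(\rho s)^3$ in the equal instance, and it is multiplied by $1-M_s/N_s$ in the far instance.

Within each of these three classes, a record has the same distribution in both instances. By (2), the total divergence is
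$$O\Big(\epsilon^2\sum_sN_s\rho^3s^3\Big)=O\Big(\frac{\epsilon^2n}{LK^3}\sum_ss^2\Big)=O(\eta).$$

**The number of hidden records.** Let $\lambda_s$ be the mean number of hidden records of length $s$ in the equal instance. Then
$$\lambda_s\le N_s\rho^2s^2=O\Big(\frac{ns}{LK^2}\Big)\quad(s\in\mathcal S),\qquad \lambda_K=\Big\lfloor\frac n{2K}\Big\rfloor(\rho K)^2(1-\rho)^{2K-2}=\Omega\Big(\frac nK\Big).$$
In the far instance, $\lambda_K$ is unchanged and every other mean is multiplied by a number in $[1-5\epsilon,1]$. Since $\sum_{s\in\mathcal S}s\le2\sqrt K$, the divergence of the total count is at most
$$\Big(5\epsilon\sum_{s\in\mathcal S}\lambda_s\Big)^2\Big/\lambda_K=O(\eta).$$

**The lengths of hidden records.** Given everything revealed so far, these lengths are independent, with probabilities proportional to the means above. The simulator learns a length through questions "is it $s$?". It asks them for $s\in\mathcal S$ in increasing order and stops at the first yes.

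Before answering the $j$-th query into a hidden record, it asks the outstanding questions with $s\le2j$. It then either knows the length or knows that the length exceeds $2j$. This suffices to answer, because all named vertices of the record lie within distance $j$ of its marks.

Assign price $s$ to the question about $s$. A record that receives $j$ queries incurs a total price of at most $4j$. So all questions together have price at most $4q$.

In the equal instance, conditioned on the past, the question about $s$ is answered yes with probability
$$\theta_s=\frac{\lambda_s}{\lambda_K+\sum_{s'\in\mathcal S,\,s'\ge s}\lambda_{s'}}=O\Big(\frac s{LK}\Big)\le\frac12.$$
In the far instance this probability changes by at most $6\epsilon\theta_s$. By (2), the answer contributes divergence $O(\epsilon^2s/(LK))$, which is proportional to its price. By the chain rule, all answers together contribute $O(\epsilon^2q/(LK))=O(\eta)$, however adaptively the questions are chosen.

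**Conclusion.** By Pinsker's inequality, the tester's acceptance probabilities on the two instances differ by at most $2(0.01+0.03)+O(\sqrt\eta)$. This is less than $1/3$ when $C$ is large. □

The bound also holds for two labelings of a single connected graph of maximum degree 6. Take the union of $G_1$, $G_2$, and a fixed path through all vertex names. Regions stay connected, and each query to the union can be answered with one query to each $G_i$.

## 5 SEPARABLE GRAPHS

Theorem 1.2 follows from Lemma 5.1 and the case $c=1$ of Lemma 5.2.

### 5.1 Upper Bound

Separators let us sample many regions at once. The choices become correlated, but Algorithm 2 tolerates this because the sample from $G_2$ is independent across labels.

**Lemma 5.1.** *If $G_1$ is known and separable, then Lipschitz Sums of geographic distributions can be estimated with $O(\min\{n,\sqrt n/\epsilon\})$ queries.*

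*Proof.* Build a forest whose nodes $u$ are connected vertex sets $V_u$ of $G_1$, each with a separator $S_u\subseteq V_u$ of size $O(\sqrt{|V_u|})$. The roots are the components of $G_1$. The children of $u$ are the components of $V_u\setminus S_u$, and each has size at most $2|V_u|/3$. Let $\partial_u$ be the set of vertices outside $V_u$ that have a neighbor in $V_u$. It is contained in the union of the separators of the ancestors of $u$.

Every region has a unique *owner*: the node $u$ such that the region lies in $V_u$ and meets $S_u$. Because each label is connected, the labels owned by $u$ are exactly those that occur in $S_u$ and not in $\partial_u$.

The sampler activates each node $u$ independently with probability
$$\mu_u=\min\big\{1,\ \max\{1/K,\ |V_u|/K^2\}\big\}.$$
For an active node, it reads $S_u\cup\partial_u$ and chooses each owned region independently with probability $1/(K\mu_u)$. No vertex is read twice. Every region is chosen with probability exactly $p=1/K$.

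**Cost.** For $m$ a power of $3/2$, let *class $m$* consist of the nodes with $m\le|V_u|<3m/2$. The sets $V_u$ in one class are disjoint, so their separators have total size $O(n/\sqrt m)$. Summing a geometric series shows that, for every $m\ge1$, the set
$$B(m)=\bigcup_{|V_u|\ge m}S_u$$
has size $O(n/\sqrt m)$.

Nodes with $|V_u|\ge K^2$ read only vertices of $B(K^2)$, of which there are $O(n/K)$. For the nodes of class $m$, the sets $S_u\cup\partial_u$ lie in $B(m)$ and cover each vertex at most $d+1$ times. The nodes with $|V_u|<K^2$ therefore have expected cost
$$\sum_{m<K^2}O\Big(\frac1K+\frac m{K^2}\Big)\cdot\frac n{\sqrt m}=O(n/K),$$
where the sum is over powers of $3/2$.

**Variance.** Regions with different owners are chosen independently. Two different labels with the same owner $u$ satisfy
$$0\le\operatorname{Cov}(\xi_z,\xi_{z'})=1/\mu_u-1\le K^2/|V_u|.$$
The values $|g_{z'}|$ of the labels owned by $u$ sum to at most $2|V_u|$. So the covariance term in Lemma 4.2 is at most $2K^2\sum_z|g_z|\le4K^2n$.

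Algorithms 1 and 2 now have total variance $O(K^2n)$ and expected cost $O(n/K)$. Take $K=\lfloor\gamma y\rfloor$ and finish as in Lemma 4.3. □

### 5.2 Lower Bound

We prove the bound for all $c$ at once, since Section 6 needs it too.

**Lemma 5.2.** *Fix $c\ge1$ and any known connected graph on $n$ vertices. Estimating the distance between two $c$-geographic labelings of it requires $\Omega(\min\{n,n^{1-1/(2c)}\epsilon^{-1/c}\})$ queries. For $c=1$, so does Equality Testing.*

*Proof.* As before, we may assume $y\ge1$. Let $N=\lfloor n/(2c)\rfloor$ and $M=\lceil3\epsilon n\rceil$. In each copy of the graph, fix $c$ disjoint *slots* of $N+2^{2c-2}M$ vertices each, such that the remaining vertices are connected. To do so, let the remaining vertices be an initial segment of a breadth-first order. They receive a common filler label.

In instance $b\in\{0,1\}$, there are $N$ labels that occupy one vertex in each of the $2c$ slots. In addition, for each nonempty set $U$ of slots with $|U|\equiv b\pmod2$, there are $M$ labels that occupy one vertex in each slot of $U$. This fills every slot exactly. Positions within slots and label names are uniformly random. Both labelings are $c$-geographic, and fewer than $n$ labels are used.

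Recall that $d_{\rm TV}(\mathcal D_1,\mathcal D_2)=1-\sum_z\min\{\mathcal D_1[z],\mathcal D_2[z]\}$. The distances in the two instances therefore differ by
$$\frac Mn\sum_{i,j=0}^c(-1)^{i+j}\binom ci\binom cj\min\{i,j\}=\frac Mn\sum_{k=1}^c\Big(\sum_{i\ge k}(-1)^i\binom ci\Big)^2\ge\frac Mn\ge3\epsilon,$$
where the first inequality keeps only the term $k=c$. For $c=1$, the distance in instance 0 is zero.

Mark each slot vertex with probability $\rho=\gamma y^{-1/c}$. The record of a label is the set $X$ of slots in which it is marked, provided $X$ is nonempty. If $q\le\rho N/2$, then with probability $1-o(1)$ every slot has at least $q$ marks. In that case $q$ queries can be simulated from the records, by answering each new query to a slot with a random marked occupant not yet used there.

By Theorem 3.1, we may make the record counts independent and Poisson at a cost of $O(\gamma)$. In both instances the mean count of $X$ is at least $N\rho^{2c}$. The two means differ by
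$$M\,\Big|\sum_{U\supseteq X}(-1)^{|U|}\rho^{|X|}(1-\rho)^{|U|-|X|}\Big|=M\rho^{2c}.$$
By (2), the divergence is $O(M^2\rho^{2c}/N)=O(\gamma^{2c})$. So for small $\gamma$, more than $\rho N/2=\Omega(ny^{-1/c})$ queries are needed. □

For $c=1$, the position of a vertex in these instances determines the probability of its label. One query to a random vertex thus yields a PR-sample, which proves the claim about PR-samples in Section 2.1.

## 6 SEVERAL REGIONS PER LABEL

Lemma 5.2 is the lower bound of Theorem 1.3. For the upper bound, it remains to estimate $F_{\rm light}$. We use a search threshold with a quadratic tail, as in [4], and share it among all regions of a label.

> **Algorithm 3: Estimate $F_{\rm light}$ for $c\ge2$**
>
> 1. Sample both graphs at rate $1/K$.
> 2. For each label $z$ in the sample, independently draw a positive integer $X_z$ with $\Pr[X_z\ge x]=1/x^2$.
> 3. From every sampled vertex with label $z$, explore up to $\min\{X_z,K\}$ vertices.
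> 4. Return the sum of $g_T\,(\max_{i\in T}a_i)^2/\prod_{i\in T}\pi(a_i)$ over the light sets $T$ whose regions were all listed.

**Lemma 6.1.** *For $c\ge2$, Lipschitz Sums of $c$-geographic distributions can be estimated with $O(\min\{n,n^{1-1/(2c)}\epsilon^{-1/c}\})$ queries.*

*Proof.* Since $\mathbb EX_z=O(1)$, Algorithm 3 has expected cost $O(n/K)$.

Consider a light set $T$ of label $z$, with smallest region size $a$ and largest region size $b$. Its regions are all listed with probability $b^{-2}\prod_{i\in T}\pi(a_i)$, so the output is unbiased. By (1) and (3), the term of $T$ has second moment
$$O\Big(a^2b^2\prod_{i\in T}\frac K{a_i}\Big).$$
If $|T|=2$, this is $O(K^2ab)=O(K^3t_z)$. If $|T|\ge3$, then $\prod_{i\in T}a_i\ge a^2b$, so it is $O(K^{2c}t_z)$.

Each label has $O(1)$ terms, and different labels are independent. Hence Algorithms 1 and 3 have total variance $O(K^{2c}n)$. Take $K=\lfloor\gamma y^{1/c}\rfloor$ and finish as in Lemma 4.3. □

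## 7 IDENTITY TESTING AND DISTANCE TO A KNOWN DISTRIBUTION

Theorem 1.4 follows from Lemmas 7.1–7.3. In this section constants may depend on $\epsilon$, and $\mathcal D$ denotes the unknown geographic distribution.

### 7.1 Upper Bound

**Lemma 7.1.** *Identity Testing takes $O(n^{1/3})$ queries, and Distance to a Known Distribution takes $O(\sqrt{n/\log n})$ queries.*

*Proof.* Let $H=\{z:\mathcal D_\star[z]\ge K/n\}$. Write the distance $\sum_z(\mathcal D[z]-\mathcal D_\star[z])_+$ as $\alpha+\beta$, where $\alpha$ is the sum over $H$ and $\beta$ is the sum over its complement $\bar H$. Then
$$\beta=\mathbb E_{z\sim\mathcal D}\Big[\mathbf 1_{z\notin H}\,\big(1-\mathcal D_\star[z]/\mathcal D[z]\big)_+\Big].$$
For a random vertex with label $z\notin H$, exploring up to $10K/\epsilon$ vertices either determines the bracketed value or shows that it is within $\epsilon/10$ of 1. So $O(K)$ queries estimate $\beta$ within $\epsilon/4$.

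Now merge $\bar H$ into one symbol. The merged distributions have at most $m=\lfloor n/K\rfloor+1$ symbols, and their distance is $\alpha+(\mathcal D[\bar H]-\mathcal D_\star[\bar H])_+$. The last term can be estimated from $O(1)$ samples. By Theorem 3.2, $O(m/\log m)$ samples therefore estimate $\alpha$ within $\epsilon/2$. For distance estimation, take $K=\lceil\sqrt{n/\log n}\rceil$.

For Identity Testing, reject if the estimate of $\beta$ exceeds $\epsilon/4$, or if an identity tester with parameter $\epsilon/2$ rejects the merged distribution. The cost is $O(K+\sqrt m)$, and we take $K=\lceil n^{1/3}\rceil$. In both algorithms, constant repetition makes each step succeed with probability $0.99$. □

### 7.2 Lower Bound

Both bounds come from simulating $q$ queries with samples. Suppose every label $z$ occupies an oriented cycle of length $a_z>3q$, and vertex names are random. Let $z_1,\dots,z_k$, with $k\ge q$, be the labels of independent uniformly random vertices. Let $h(z)$ be the *count* of $z$ in this sequence.

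In the *ideal run*, each query to a new name starts a new two-way infinite path, labeled by the next sample. Neighbors receive random unused names. This run needs only the sequence of labels.

Let $\ell_i$ be the number of named vertices on path $i$, so that $\sum_i\ell_i\le3q$. Wrap path $i$ around its cycle, starting from the $i$-th random vertex. Unless two named intervals overlap, this reproduces a real run. Given the labels, the starting positions are uniform and independent of the ideal run. Two intervals with label $z$ overlap with probability at most $(\ell_i+\ell_j)/a_z$. The conditional probability of any overlap is thus at most
$$\sum_i\ell_i\,h(z_i)/a_{z_i}.\tag{4}$$

**Lemma 7.2.** *For $\epsilon\le1/5$, Identity Testing requires $\Omega(n^{1/3})$ queries.*

*Proof.* Let $K=\lceil n^{1/3}\rceil$ and $m=\lfloor n/(4K)\rfloor$. The first instance, which represents $\mathcal D_\star$, has $2m$ labels on cycles of length $K$ and a filler cycle on the remaining vertices. The second keeps the filler and puts a random set of $m$ of these labels on cycles of length $2K$. Its distance from $\mathcal D_\star$ is $1/4-o(1)$.

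Let $k=q\le\gamma K$. In either instance, a non-filler label repeats with probability $O(q^2/m)=O(\gamma^2)$. Given the positions of the filler samples and the absence of repeats, the sample sequences of the two instances have the same distribution. Without repeats, only filler intervals can overlap, and this has probability $O(q^2/n)=o(1)$. So the acceptance probabilities differ by $O(\gamma^2)+o(1)$. □

For distance estimation, labels do repeat. An algorithm could pick a frequently sampled label and walk from one of its samples to another. We add decoys to make this unprofitable.

**Lemma 7.3.** *For $\epsilon\le\epsilon_1/10$, Distance to a Known Distribution requires $\Omega(\sqrt{n/\log n})$ queries.*

*Proof.* Let $K=\lceil\sqrt{n/\log n}\rceil$ and $m=\lfloor n/(4K)\rfloor$, so that $m/\log m=\Theta(K)$. Let $\delta>0$ be a constant much smaller than $\epsilon_1$. Suppose that an algorithm, amplified to success probability $0.99$, makes $q=\lfloor\gamma K\rfloor$ queries. We use it to estimate the distance $\Delta$ between an unknown distribution $\mathcal P$ on $[m]$ and the uniform distribution.

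**The instance.** Consider a graph with the following cycles, each with its own label:

- a cycle of length $K+\lfloor mK\,\mathcal P[z]\rfloor$ for each $z\in[m]$;
- $\lfloor\delta m/h^3\rfloor$ decoy cycles of length $hK$ for each integer $1\le h\le\log_2n$;
- a filler cycle on the remaining vertices, of which there are at least $n/4$.

There are at most $2m$ non-filler labels, and we permute their names at random. Let $\mathcal D_\star$ give mass $2K/n$ to each of them and the rest to the filler. Then
$$d_{\rm TV}(\mathcal D,\mathcal D_\star)=\Delta/4+O(\delta)+o(1).$$
So four times a correct output is within $\epsilon_1$ of $\Delta$.

We perform the ideal run with $k\sim\mathrm{Poi}(2q)$ samples. With probability $1-o(1)$ we have $q\le k\le4q$. One sample from $\mathcal P$ produces a sample from $\mathcal D$ up to a rounding error of at most $m/n\le1/K$ in total variation. These errors total $O(\gamma)$. It remains to bound (4).

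**Crowded cycles.** The counts are independent. A cycle of length $a$ has count $\mathrm{Poi}(\lambda a/K)$, where $\lambda=2qK/n=o(1)$. Call a non-filler cycle *crowded* if its count exceeds $100a/K$.

The expected number of crowded cycles with count $h$ is at most $2m(\lambda h/100)^h/h!$. The sum of these bounds over $h>\log_2n$ is $o(1)$. For $h\le\log_2n$, the expected number of decoys with length $hK$ and count $h$ is
$$\nu_h=\lfloor\delta m/h^3\rfloor\,e^{-\lambda h}(\lambda h)^h/h!.$$
For $h$ at least a large constant $h_0=h_0(\delta)$, the first expectation is at most $8^{-h}\nu_h$. There are two cases.

- If $\nu_h\le2^h$, then a crowded cycle with count $h$ exists with probability at most $4^{-h}$.
- If $\nu_h>2^h$, then there are at least $\nu_h/2$ decoys with count $h$ and at most $\nu_h/(2h)$ crowded cycles with count $h$. By the inequalities of Chebyshev and Markov, this fails with probability at most $4\cdot2^{-h}+2h\,8^{-h}$.

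So with probability $0.99$, for every $h\ge h_0$, at most a $1/h$ fraction of the non-filler cycles with count $h$ are crowded. All lengths are at least $K$. On this event, for every $h$, the average of $h/a$ over the non-filler cycles with count $h$ is therefore at most $(h_0+101)/K$. For the filler, $h/a\le16q/n\le1/K$.

**Conclusion.** Condition on counts with these properties, on the sequence of sampled label names, and on the coins of the ideal run. This fixes the $\ell_i$. Because the names were permuted at random, a non-filler name with count $h$ belongs to a uniformly random non-filler cycle with count $h$. Hence (4) has conditional expectation at most $3q(h_0+101)/K=O(\gamma)$.

For small $\gamma$, we have thus estimated $\Delta$ within $\epsilon_1$, with probability at least $2/3$, from at most $4\gamma K$ samples. This contradicts Theorem 3.2. □
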